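# A Short Convergence Proof for the Column-Secant Update Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the local convergence theorem of Li and Liu for their column-secant (CSSCC) method for $n$ nonlinear equations. The proof uses one mean value inequality and one lemma on a single step. Near a nonsingular root, with a good initial matrix and small difference steps, a continuous Jacobian suffices for q-linear convergence, and for q-superlinear convergence if the difference steps tend to zero. If the Jacobian is Lipschitz and these steps are bounded by a multiple of the residual, the convergence is $(n-1)$-step q-quadratic, provided that $n\ge3$ and the secant update is skipped only finitely often. The original proof also needs the last two conditions, although the printed theorem omits them. Counterexamples show that neither can be deleted. Without them the convergence is still $\max\{n,2\}$-step q-quadratic.

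**Key Words.** nonlinear equations, column correction, secant update, q-convergence, r-order.

**AMS(MOS) subject classification.** 65H10

## 1. Introduction.

Let $F$ be a continuously differentiable map from an open convex set $D\subset R^n$ into $R^n$. We are concerned with solving

$$F(x)=0 \tag{1.1}$$

by an iteration

$$x_{k+1}=x_k-\bar B_k^{-1}F(x_k),\qquad k=0,1,\ldots, \tag{1.2}$$

in which the matrix $\bar B_k$ is built from a few values of $F$ per step.

Polak [8] proposed, for minimization, to refresh the columns of such a matrix one at a time. For equations this is the successive column correction (SCC) method, studied by Feng and Li [3]. Martínez [6] instead changed one column per step so as to satisfy the secant equation. The CSSCC method of Li and Liu [4] does both. It refreshes one column by a finite difference and, if a pivot test is passed, changes a second column to satisfy the secant equation.

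The main theorem of Li and Liu [4, Theorem 4.2] asserts local q-linear, q-superlinear and $(n-1)$-step q-quadratic convergence, under successively stronger conditions on the difference steps. A bound on the r-order follows [4, Theorem 4.3]. Their proof, the only one known to us, compares $\bar B_k$ with the moving matrix $F'(x_k)$. It uses three lemmas, two averaged Jacobians, separate estimates for $k<n$ and $k\ge n$, and three results quoted from textbooks.

We compare everything with the fixed matrix $F'(x^*)$, where $x^*$ is the root. The finite differences, the secant equation and the residual $F(x_k)-F(x^*)$ are then covered by the same inequality. Moreover, the error in a stored column does not change as the iteration proceeds, so it need not be tracked. A single lemma gives all the rates.

The printed statement needs a correction. Its $(n-1)$-step rate rests on [4, Lemma 4.1], which assumes that the pivot test is always passed. The proof of that lemma also bounds $\|x_k-x_{k-1}\|$ by $\max_{1\le j\le n-2}\|x_k-x_{k-j}\|$, which requires $n\ge3$. The theorem mentions neither condition, and we show that it is false if either is left out. We prove the $(n-1)$-step rate and the corresponding r-order for $n\ge3$, allowing the test to fail finitely often. We prove the q-linear and q-superlinear assertions without either condition, and without a Lipschitz hypothesis.

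The ingredients are not new. Measuring errors against $F'(x^*)$ is standard in the theory of Broyden, Dennis and Moré [1]. Bounding a matrix by its action on uniformly independent directions is the usual device for multipoint secant methods; see Ortega and Rheinboldt [7, Chapter 11] and Burdakov and Kamandi [2, Lemma 4]. The coordinate expansion used in Lemma 3.1, the observation that the secant update removes the oldest column, and the resulting error recurrence are all in [4]. What we add is the shorter derivation and the counterexamples.

Section 2 describes the method, and section 3 contains the whole convergence proof. Section 4 gives the counterexamples, and section 5 has some closing remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|\cdot\|_\infty$ is the maximum norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_1,\ldots,e_n$ are the coordinate vectors.

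## 2. The CSSCC method.

Let $l_1,l_2,\ldots$ be the periodic sequence $n,n-1,\ldots,1,n,n-1,\ldots$, and write

$$s_{k-1}=x_k-x_{k-1},\qquad y_{k-1}=F(x_k)-F(x_{k-1}).$$

The following is Algorithm 4.1 of [4] with full steps.

**ALGORITHM 2.1.** *Given $x_0$, $B_0$ and $\theta>0$, set $\bar B_0=B_0$ and compute $x_1$ by (1.2). At step $k\ge1$:*

1. *Choose $h_k\ne0$. Obtain $B_k$ from $B_{k-1}$ by replacing column $l_k$ with*
$$\frac{F(x_k+h_ke_{l_k})-F(x_k)}{h_k}. \tag{2.1}$$
2. *Put $m=l_{k+1}$. If*
$$|e_m^Ts_{k-1}|\ge\theta\|s_{k-1}\|_\infty, \tag{2.2}$$
*obtain $\bar B_k$ from $B_k$ by replacing column $m$ with the unique vector for which*
$$\bar B_ks_{k-1}=y_{k-1}. \tag{2.3}$$
*Otherwise set $\bar B_k=B_k$.*
3. *Compute $x_{k+1}$ by (1.2).*

The algorithm stops if it reaches a root, so $s_{k-1}\ne0$ whenever step $k$ is taken. Statements about asymptotic rates refer to runs that do not stop. We call all columns of $B_k$ *retained*, except column $m$ when $k\ge1$ and (2.2) holds.

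We always assume that

$$x^*\in D,\qquad F(x^*)=0,\qquad F'(x^*)\text{ is nonsingular}. \tag{2.4}$$

For the higher rates we also assume that there are constants $\alpha,C>0$ with

$$\|F'(x)-F'(x^*)\|\le\alpha\|x-x^*\|\quad(x\in D),\qquad |h_k|\le C\|F(x_k)\|\quad(k\ge1). \tag{2.5}$$

The first inequality follows from the Lipschitz condition of [4]. These rates are expressed through the integer

$$d=\begin{cases}n-1&\text{if } n\ge3 \text{ and (2.2) holds for all large } k,\\ \max\{n,2\}&\text{otherwise.}\end{cases} \tag{2.6}$$

Convergence is *$d$-step q-quadratic* if $\|x_{k+d}-x^*\|=O(\|x_k-x^*\|^2)$. The *r-order* is the supremum of the numbers $p>1$ for which $\limsup_k\|x_k-x^*\|^{1/p^k}<1$. We write $\tau_d$ for the unique positive root of

$$t^d-t^{d-1}-1=0.$$

Since $\tau_d^{\,d-1}(\tau_d-1)=1$, we have $2=\tau_1>\tau_2>\cdots>1$.

## 3. Local convergence of the CSSCC method.

Let $J=F'(x^*)$. Replace $F(x)$ by $J^{-1}F(x^*+x)$, and multiply the matrices of the algorithm on the left by $J^{-1}$. This translates the iterates by $-x^*$, preserves (2.2), and affects only the constants in our hypotheses. We may therefore assume that

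$$x^*=0,\qquad F'(0)=I.$$

For small $r\ge0$ let $\omega(r)=\max_{\|x\|\le r}\|F'(x)-I\|$. This function is nondecreasing and tends to $0$ with $r$. The mean value inequality for $F(x)-x$ gives

$$\|F(u)-F(v)-(u-v)\|\le\omega(r)\|u-v\|\qquad(\|u\|,\|v\|\le r). \tag{3.1}$$

In particular, the column (2.1) differs from $e_{l_k}$ by at most $\omega(\|x_k\|+|h_k|)$. Put $K=\sqrt n\,\max\{1,2n/\theta\}$.

**LEMMA 3.1.** *Let $\omega(r)\le\eta\le1/(2K)$. Suppose that $\|x_k\|\le r$, that $\|x_{k-1}\|\le r$ if $k\ge1$, and that $\|B_ke_i-e_i\|\le\eta$ for every retained column $i$. Then $\bar B_k$ is nonsingular and*

$$\|x_{k+1}\|\le4K\eta\|x_k\|.$$

*Proof.* Let $E=\bar B_k-I$. If column $m$ is replaced, put $s=s_{k-1}$. Then $\|Es\|\le\eta\|s\|$ by (2.3) and (3.1), so (2.2) gives

$$\theta\|s\|_\infty\|Ee_m\|\le\|(e_m^Ts)Ee_m\|=\Big\|Es-\sum_{i\ne m}(e_i^Ts)Ee_i\Big\|\le2n\eta\|s\|_\infty .$$

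Whether or not a column is replaced, every column of $E$ thus has norm at most $\eta\max\{1,2n/\theta\}$. Hence $\|E\|\le K\eta\le\frac12$. It follows that $\|\bar B_kv\|\ge\frac12\|v\|$ for all $v$, so $\bar B_k$ is nonsingular. By (1.2), and (3.1) for the points $x_k$ and $0$,

$$\tfrac12\|x_{k+1}\|\le\|\bar B_kx_{k+1}\|=\|Ex_k-(F(x_k)-x_k)\|\le2K\eta\|x_k\|.\qquad\square$$

**THEOREM 3.2.** *Assume (2.4). There are $\epsilon,\delta,h>0$ such that every run of Algorithm 2.1 with*

$$\|x_0-x^*\|\le\epsilon,\qquad\|B_0-F'(x_0)\|_F\le\delta,\qquad0<|h_k|<h \tag{3.2}$$

*has the following properties.*

*(a) It is well defined, and $\|x_{k+1}-x^*\|\le\frac12\|x_k-x^*\|$ for all $k$.*

*(b) If $h_k\to0$, it converges q-superlinearly.*

*(c) If (2.5) holds, it converges $d$-step q-quadratically, with $d$ given by (2.6). In particular, the rate is $(n-1)$-step q-quadratic when $n\ge3$ and (2.2) holds for all large $k$.*

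*Proof.* Let $\eta=1/(8K)$ and $\delta=\eta/2$. Choose $\epsilon=h$ so small that the ball $\|x\|\le2\epsilon$ lies in $D$ and $\omega(2\epsilon)\le\eta/2$. Then $\|B_0-I\|\le\delta+\omega(\epsilon)\le\eta$.

Suppose that $x_0,\ldots,x_k$ have norm at most $\epsilon$. Each column of $B_k$ is a column of $B_0$ or a quotient (2.1) formed in that ball. It is therefore within $\eta$ of the corresponding column of $I$. Lemma 3.1 gives $\|x_{k+1}\|\le\frac12\|x_k\|$, and (a) follows by induction.

For $k\ge n$, the columns of $B_k$ were formed at steps $k-n+1,\ldots,k$. The oldest is column $l_{k-n+1}=l_{k+1}$, which is not retained when (2.2) holds. So for large $k$ all retained columns were formed at steps $j$ with $k-d<j\le k$. This range includes $k-1$, because $d\ge2$. Lemma 3.1 now applies with $r=r_k$ and with $\omega(r_k)$ in place of $\eta$, where

$$r_k=\max_{k-d<j\le k}(\|x_j\|+|h_j|)\le2\epsilon.$$

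It gives

$$\|x_{k+1}\|\le4K\omega(r_k)\|x_k\|. \tag{3.3}$$

If $h_k\to0$, then $r_k\to0$, which proves (b).

Under (2.5) we have $\omega(r)\le\alpha r$, and $|h_j|\le2C\|x_j\|$ by (3.1). Thus $r_k\le(1+2C)\|x_{k-d+1}\|$ by (a). With $M=4K\alpha(1+2C)$, we obtain from (3.3), for large $k$,

$$\|x_{k+1}\|\le M\|x_k\|\,\|x_{k-d+1}\|\le M\|x_{k-d+1}\|^2. \tag{3.4}$$

This proves (c). $\square$

The r-order follows by a classical induction (compare [7, Theorem 9.2.9]), which we include.

**THEOREM 3.3.** *Under the hypotheses of Theorem 3.2(c), the r-order is at least $\tau_d$. In particular, it is at least $\tau_{n-1}$ when $n\ge3$ and (2.2) holds for all large $k$.*

*Proof.* Let $a_k=M\|x_k\|$ and $\tau=\tau_d$. By (3.4) there is $N$ such that $a_k<1$ and $a_{k+d}\le a_{k+d-1}a_k$ for all $k\ge N$. Choose $q\in(0,1)$ such that $a_k\le q^{\tau^k}$ for $N\le k<N+d$. Since $\tau^{k+d-1}+\tau^k=\tau^{k+d}$, this bound extends by induction to all $k\ge N$. $\square$

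## 4. Counterexamples.

Nothing in this section is needed for the proofs above. It shows that neither condition in the first line of (2.6) can be deleted. In each example $F'$ is globally Lipschitz, $F(0)=0$, $F'(0)=I$ and $h_k=\|F(x_k)\|$. Also, (3.2) can be met for any given $\epsilon,\delta,h>0$.

**PROPOSITION 4.1.** *Let $n=2$ and $\theta\le1$. There is such an example in which (2.2) always holds, the convergence is not q-quadratic, and the r-order is $\tau_2<\tau_1$.*

*Proof.* Let $w=(1,1)^T$ and $F(x)=x+(e_1^Tx)^2w$. Take $x_0=t_0w$ with $t_0>0$ small, and $B_0=F'(x_0)$. The run is well defined by Theorem 3.2, and $x_1=t_1w$ with $t_1=t_0^2/(1+2t_0)$.

If $x_{k-1}=t_{k-1}w$ and $x_k=t_kw$, then (2.2) holds, and (2.3) reads $\bar B_kw=(1+t_k+t_{k-1})w$. Hence $x_{k+1}=t_{k+1}w$ with

$$t_{k+1}=\frac{t_kt_{k-1}}{1+t_k+t_{k-1}}>0.$$

Thus $t_k/t_{k-1}\to0$, and consequently $t_{k+1}/t_k^2\to\infty$. Also $t_{k+1}/2\ge(t_k/2)(t_{k-1}/2)$, so by induction $t_k/2\ge a^{\tau_2^k}$ for some $a>0$. Together with Theorem 3.3, this shows that the r-order is $\tau_2$. $\square$

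When the update is skipped, every rapidly decreasing sequence that obeys the $n$-step recurrence can occur, from some index on, as the sequence of errors. We prescribe the iterates and then fit $F$ to them with disjoint bump functions. This is a familiar technique, used for example by Liu, Li and Wen [5] for the BFGS method.

**LEMMA 4.2.** *Let $n\ge2$ and $\theta>0$. Let $t_1,t_2,\ldots$ be positive, with $t_{k+1}\le t_k/2$ for $k\ge1$ and $t_{k+1}\le t_kt_{k-n+1}$ for $k\ge n$. There is a map $F$ as above such that, for every large multiple $N$ of $n$, some run satisfies (3.2), never passes (2.2), and has errors $t_N,t_{N+1},\ldots$.*

*Proof.* For $j\ge1$ put

$$u_j=e_{l_j},\qquad x_j=t_ju_{j+1},\qquad z_j=x_j+t_ju_j,\qquad c_j=\frac1{t_{j+n-1}}\sum_{i\ge j+n}x_i.$$

Then $\|z_j\|=\sqrt2\,t_j$ and $\|c_j\|\le2t_{j+n}/t_{j+n-1}\le2t_j$. Take a smooth real function $\phi$ supported in $\|x\|\le\frac14$ with $\phi(0)=1$, and define

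$$F(x)=x+\sum_{j\ge1}t_j\,\phi\Big(\frac{x-z_j}{t_j}\Big)c_j .$$

The $j$th term is supported in the shell $t_j<\|x\|<2t_j$, and these shells are disjoint. That term and its first and second derivatives are $O(t_j^2)$, $O(t_j)$ and $O(1)$ respectively, uniformly in $j$. Hence $F$ is continuously differentiable, $F'$ is Lipschitz, $F(0)=0$ and $F'(0)=I$. Moreover $F(x_j)=x_j$ and $F(z_j)=z_j+t_jc_j$. With $h_j=t_j=\|F(x_j)\|$, the quotient (2.1) at $x_j$ is therefore $u_j+c_j$.

For $k\ge n$, define $B_k$ by $B_ku_j=u_j+c_j$ for $k-n<j\le k$. Since $x_{j+n-1}=t_{j+n-1}u_j$, for these $j$ we have

$$B_kx_{j+n-1}=\sum_{i\ge j+n-1}x_i.$$

Subtracting the case $j=k-n+1$ from the case $j=k-n+2$ gives $B_k(x_{k+1}-x_k)=-F(x_k)$.

Now $B_k\to I$, so $B_k$ is nonsingular for large $k$. The test (2.2) fails for large $k$, because

$$\frac{|u_{k+1}^Ts_{k-1}|}{\|s_{k-1}\|_\infty}=\frac{t_k}{t_{k-1}}\le t_{k-n}\to0.$$

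So for a large multiple $N$ of $n$, the algorithm started from $x_N$ and $B_N$ produces $x_N,x_{N+1},\ldots$. Finally, $x_N$, $B_N-F'(x_N)$ and $t_N$ all tend to zero, which gives (3.2). $\square$

**PROPOSITION 4.3.** *For every $n\ge2$ and $\theta>0$, there is an example with all secant updates skipped whose r-order is $\tau_n<\tau_{n-1}$. There is also one whose convergence is not $(n-1)$-step q-quadratic.*

*Proof.* For the first, apply Lemma 4.2 to $t_k=a^{\tau_n^k}$ with $a>0$ small.

For the second, let $t_k=2^{-k}$ for $k\le n$. For $k>n$, let $t_k=t_{k-1}^n$ if $n$ divides $k$, and $t_k=t_{k-1}t_{k-n}$ otherwise. Lemma 4.2 applies, since $t_{k-1}^n\le t_{k-1}t_{k-n}$. At every multiple $k>n$ of $n$,

$$t_{k+n-1}=t_k\,t_{k-n+1}\cdots t_{k-1}\ge t_kt_{k-1}^{n-1}=t_k^2/t_{k-1}.$$

Hence $t_{k+n-1}/t_k^2$ is unbounded. $\square$

## 5. Concluding remarks.

The local theory of the CSSCC method comes from two applications of Lemma 3.1. On a fixed ball about the root, the lemma gives convergence. On the shrinking ball that contains the data still in use, it gives the rates. No estimate of $\bar B_k-F'(x_k)$ along the iteration is required.

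The counterexamples show where the gain over the SCC method comes from. For $n\ge3$ the secant update shortens the memory of the iteration from $n$ steps to $n-1$. The gain can be lost when the pivot test keeps failing. It can also be lost when $n=2$, since the secant equation itself involves two iterates.
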